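\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}
\begin{frontmatter}

\title{A Direct Proof of Virtual Differential Passivity and Tracking for Flexible-joint Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Reyes-B\'aez, van der Schaft and Jayawardhana (2017) proposed a tracking controller for flexible-joint robots (FJRs) in port-Hamiltonian (pH) form that makes an associated virtual system differentially passive. We prove their result, with misprints corrected, from a single energy balance. Their metric inequality, imposed at every state with the derivative taken along the motion, forces the metric to depend on time alone. The error system is then linear apart from one term, and the same balance applies to its variations and to its solutions. This gives differential passivity and the variational pH-like structure. It also gives exponential tracking at the stated rate, provided that the position feedback vanishes at zero error and that the metric, the inertia and the contraction rates obey uniform bounds. We also show that the proposed storage function fails for every metric that depends on the position error.
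\end{abstract}

\end{frontmatter}

\section{Introduction}

When the joints of a robot are elastic, the motors act on the links only through springs, and tracking becomes an underactuated problem. The standard model is that of \cite{spong}. For rigid robots, \cite{slotineli} obtain tracking from a reference velocity and the skew-symmetry property of the Coriolis matrix. For FJRs, a rigid-robot torque can be converted into a reference for the motor position; backstepping and passivity-based designs of this kind are compared in \cite{brogliato}.

In the pH framework, \cite{rb2016} treat fully actuated systems by means of the virtual systems of \cite{wang}. The FJR controller studied here is due to \cite{rb2017}, referred to below as the original paper. Its main result, Proposition~1, states that the closed-loop virtual system is differentially passive and has a pH-like variational structure. Its Corollary~2 states exponential tracking. The proof is outlined there rather than written out. A rigid-robot lemma is applied to the links, differential storage functions are constructed recursively, and a structural lemma and the interconnection theorem of \cite{schaft} account for passivity. Convergence relies on the Finsler--Lyapunov theorem of \cite{forni2014} and on a virtual contraction theorem. The extended version, \cite{rb2020}, sets up the same tools.\footnote{Our comparison with that version concerns its preliminaries and its rigid-robot lemma. We were unable to consult its text from Section~4.1 onward, and make no line-by-line comparison with the proofs there.}

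In this note we give a proof that uses none of these results. The hypothesis on the metric turns out to exclude any dependence on the position error. Once this is seen, links and motors fit into one pair of equations, coupled through a matrix $N$ and its transpose, and one energy balance gives all the conclusions. Passivity needs only the original metric inequality. Tracking in the Euclidean norm also needs position feedback that vanishes at zero error, and the uniform bounds listed in Corollary~\ref{cor:tracking}.

The ingredients have well-known precedents. The energy balance is of the type used in \cite{slotineli}, and the cancellation of the coupling is the usual one in backstepping. Averaging a Jacobian along a segment is Demidovich's argument; see \cite{pavlov}. That a contraction metric must be constant in directions that can be driven arbitrarily is shown for additive inputs by \cite{duvall}, and is related to the Killing field condition of \cite{manchester}. Our contribution is to notice that this applies to the FJR hypothesis, with the momentum error in the role of the input, and that the remaining machinery can then be dropped.

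Section~2 fixes two definitions and Section~3 the model. Section~4 contains the controller and the complete proof. Section~5 shows that the way we read the hypothesis loses no true case of the passivity statement, and gives two examples on the assumptions for tracking. Section~6 concludes.

\section{Differential passivity and virtual systems}

All data are smooth, $t\geq0$, and states belong to Euclidean spaces. The variational system of $\dot z=f(z,\omega,t)$ is
\[
\delta\dot z=\frac{\partial f}{\partial z}\,\delta z+\frac{\partial f}{\partial \omega}\,\delta\omega .
\]

\begin{definition}[\cite{forni2013,schaft}]
The system is \emph{differentially passive} from $\delta\omega$ to an output $\delta y$, with \emph{differential storage function} $V(z,\delta z,t)\geq0$, if $\dot V\leq\delta y^\top\delta\omega$ for all $z,\delta z,\omega,\delta\omega$ and $t$.
\end{definition}

\begin{definition}[\cite{wang,rb2017}]
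A \emph{virtual system} for $\dot x=f(x,u,t)$ is a system $\dot x_v=\Gamma(x_v,x,u,t)$ with $\Gamma(x,x,u,t)=f(x,u,t)$.
\end{definition}

The actual trajectory $x(t)$ is a parameter of the virtual system and is held fixed when variations are taken. If the virtual system uses a feedback $u(x_v,x,t)$ and the actual one uses $u(x,x,t)$, then $x_v=x$ is a solution of the virtual closed loop.

\section{Flexible-joint robots as port-Hamiltonian systems}

The index $i\in\{\ell,m\}$ refers to links and motors, with positions and momenta $q_i,p_i\in\mathbb R^n$. Vectors without this index are stacked, as in $q=(q_\ell,q_m)$, and $M=\mathrm{diag}\{M_\ell,M_m\}$, with the same convention for $D$, $E$, $\Pi$ and $K_d$. The state is $x=(q,p)$ and the Hamiltonian is
\[
H=\tfrac12p^\top M^{-1}(q)p+P_\ell(q_\ell)+\tfrac12\zeta^\top K\zeta,\quad \zeta=q_m-q_\ell .
\]
The inertias $M_i(q_i)$ and the constant stiffness $K$ are symmetric and positive definite. The damping matrices $D_i(q_i)$ are symmetric and positive semidefinite. The input acts on the motors through an invertible matrix $B_m(q_m)$.

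As in \cite{arimoto}, let $S$ be the skew-symmetric matrix with entries
\[
S_{kj}=\frac12\sum_r\Big(\frac{\partial M_{kr}}{\partial q_j}-\frac{\partial M_{rj}}{\partial q_k}\Big)\dot q_r ,
\]
and put $E=S-\frac12\dot M$, where $\dot q=M^{-1}p$. The $q$-gradient of the kinetic energy is then $EM^{-1}p$, each block $E_i$ depends on $(q_i,p_i)$ only, and
\begin{equation}
E+E^\top=-\dot M .
\label{eq:skew}
\end{equation}

The virtual system has state $x_v=(q_v,p_v)$ and reads
\begin{equation}
\begin{split}
\dot q_{iv}&=M_i^{-1}p_{iv},\\
\dot p_{iv}&=-(E_i+D_i)M_i^{-1}p_{iv}+f_i,\\
f_\ell&=K\zeta_v-\nabla P_\ell(q_{\ell v}),\quad f_m=B_mu-K\zeta_v .
\end{split}
\label{eq:virtual}
\end{equation}
Here $\zeta_v=q_{mv}-q_{\ell v}$, and $M,E,D,B_m$ are evaluated on the actual trajectory. Setting $x_v=x$ gives the equations of the FJR.

\section{Trajectory tracking controller}

\subsection{Control law}

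Fix a link reference $q_{\ell d}(t)$, maps $\phi_i:\mathbb R^n\to\mathbb R^n$ with Jacobians $\phi_i'$, and symmetric positive definite matrices $K_{id}$ and $\Pi_i(\tilde q_i,t)$. The errors are
\[
\tilde q_i=q_{iv}-q_{id},\quad \sigma_i=p_{iv}-p_{ir},\quad s_i=M_i^{-1}\sigma_i ,
\]
and $\tilde x=(\tilde q,\sigma)$. The controller, with external input $\omega$, is
\begin{equation}
\begin{split}
p_{\ell r}&=M_\ell\big(\dot q_{\ell d}-\phi_\ell(\tilde q_\ell)\big),\\
q_{md}&=q_{\ell v}+K^{-1}\big(\nabla P_\ell(q_{\ell v})+\tau_\ell\big),\\
p_{mr}&=M_m\big(\dot q_{md}-\phi_m(\tilde q_m)-\Pi_m^{-1}K^\top s_\ell\big),\\
u&=B_m^{-1}(K\zeta_v+\tau_m)+\omega ,
\end{split}
\label{eq:control}
\end{equation}
where, with the integral taken along the segment,
\begin{equation}
\begin{split}
\tau_i={}&\dot p_{ir}+(E_i+D_i)M_i^{-1}p_{ir}\\
&-\int_0^{\tilde q_i}\Pi_i(\xi,t)\,d\xi-K_{id}s_i .
\end{split}
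\label{eq:tau}
\end{equation}

This law is well defined. Order the actual and virtual variables as $q_\ell,p_\ell,q_m,p_m$. The derivative of each of the first three involves no variable beyond the next one, and no input. Hence each of the corresponding references $q_{\ell d},p_{\ell r},q_{md},p_{mr}$ depends only on $t$ and on the preceding variables, and $u$ is a static feedback. It also follows that $x_v\mapsto\tilde x$ is triangular and has a smooth global inverse. The same holds for $x\mapsto\tilde x$ when $x_v=x$.

Substituting $p_{iv}=p_{ir}+\sigma_i$ in the first line of \eqref{eq:virtual} gives
\begin{equation}
\begin{split}
\dot{\tilde q}_\ell&=s_\ell-\phi_\ell(\tilde q_\ell),\\
\dot{\tilde q}_m&=s_m-\phi_m(\tilde q_m)-\Pi_m^{-1}K^\top s_\ell .
\end{split}
\label{eq:kin}
\end{equation}

\begin{assumption}\label{ass:metric}
There are functions $\beta_i(\tilde q_i,t)>0$ such that, at every state and time,
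\begin{equation}
\dot\Pi_i-\Pi_i\phi_i'-\phi_i'^\top\Pi_i\leq-2\beta_i\Pi_i ,
\label{eq:metric}
\end{equation}
where $\dot\Pi_i$ is the derivative along \eqref{eq:kin}.
\end{assumption}

\begin{remark}\label{rem:misprints}
This is the controller and hypothesis of the original paper, where $u_\ell=\nabla P_\ell+\tau_\ell$ and the auxiliary link input is taken to be zero. Three points of the printed formulas need correcting. The factor $M_\ell^\top$ in $p_{mr}$ is read as $M_\ell^{-1}$. The quantities $q_\ell$ in $q_{md}$, $\nabla P_\ell$ and $k\zeta$ are read as $q_{\ell v}$, $\nabla P_\ell(q_{\ell v})$ and $K\zeta_v$. These two readings are the ones that produce the matrix $J_v$ stated there. Finally, the printed law omits $B_m^{-1}$, which is immaterial when $B_m=I$, as assumed in \cite{rb2020}.
\end{remark}

\subsection{Differential passivity and tracking}

\begin{proposition}\label{prop:main}
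Under Assumption~\ref{ass:metric}, the virtual system \eqref{eq:virtual} in closed loop with \eqref{eq:control} is differentially passive from $\delta\omega$ to $\delta y=B_m^\top M_m^{-1}\delta\sigma_m$, with differential storage function
\begin{equation}
V=\tfrac12\delta\tilde q^\top\Pi\,\delta\tilde q+\tfrac12\delta\sigma^\top M^{-1}\delta\sigma .
\label{eq:V}
\end{equation}
Its variational dynamics is
\begin{equation}
\delta\dot{\tilde x}=(J_v-R_v)\,\mathrm{diag}\{\Pi,M^{-1}\}\,\delta\tilde x+\begin{bmatrix}0\\G\end{bmatrix}\delta\omega ,
\label{eq:structure}
\end{equation}
where $G=[\,0\;\;B_m^\top\,]^\top$, $R_v=\mathrm{diag}\{\phi'\Pi^{-1},\,E+D+K_d\}$ and
\[
J_v=\begin{bmatrix}
0&0&I&0\\
0&0&-\Pi_m^{-1}K^\top&I\\
-I&K\Pi_m^{-1}&0&0\\
0&-I&0&0
\end{bmatrix}.
\]
\end{proposition}

\begin{pf}
\emph{The metric depends on time alone.} Fix $a\in\mathbb R^n$ and all variables except $s_i$, which ranges over $\mathbb R^n$. By \eqref{eq:kin}, the quadratic form at $a$ of the left side of \eqref{eq:metric} is affine in $s_i$, with coefficients $a^\top(\partial\Pi_i/\partial\tilde q_{i,k})a$, $k=1,\dots,n$. An affine function that is bounded above is constant, so these coefficients vanish. Since $\Pi_i$ is symmetric, $\Pi_i=\Pi_i(t)$, and the integral in \eqref{eq:tau} is $\Pi_i\tilde q_i$.

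\emph{Error system.} By \eqref{eq:control}, the forces in \eqref{eq:virtual} are $f_\ell=\tau_\ell+K\tilde q_m$ and $f_m=\tau_m+B_m\omega$. Inserting \eqref{eq:tau} and using \eqref{eq:kin}, we obtain
\begin{equation}
\begin{split}
\Pi\big(\dot{\tilde q}+\phi(\tilde q)\big)&=N^\top s,\\
\dot\sigma+(E+D+K_d)s&=-N\tilde q+G\omega,
\end{split}
\label{eq:error}
\end{equation}
with
\[
N=\begin{bmatrix}\Pi_\ell&-K\\0&\Pi_m\end{bmatrix}.
\]
No matrix here depends on $x_v$. With $F=\phi'(\tilde q)$ and $\delta s=M^{-1}\delta\sigma$, the variational system is therefore
\begin{equation}
\begin{split}
\Pi\big(\delta\dot{\tilde q}+F\delta\tilde q\big)&=N^\top\delta s,\\
\delta\dot\sigma+(E+D+K_d)\delta s&=-N\delta\tilde q+G\delta\omega .
\end{split}
\label{eq:linear}
\end{equation}
Solved for the derivatives, this is \eqref{eq:structure}, because the off-diagonal blocks of $J_v$ are $\Pi^{-1}N^\top$ and $-N\Pi^{-1}$.

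\emph{Energy balance.} By \eqref{eq:skew}, the derivative of $\frac12\delta\sigma^\top M^{-1}\delta\sigma$ is $\delta s^\top(\delta\dot\sigma+E\delta s)$. Multiply the two lines of \eqref{eq:linear} by $\delta\tilde q^\top$ and $\delta s^\top$ and add them. The terms in $N$ cancel, leaving
\begin{equation}
\begin{split}
\dot V={}&\tfrac12\delta\tilde q^\top\big(\dot\Pi-\Pi F-F^\top\Pi\big)\delta\tilde q\\
&-\delta s^\top(D+K_d)\delta s+\delta y^\top\delta\omega .
\end{split}
\label{eq:balance}
\end{equation}
The first term is nonpositive by \eqref{eq:metric}, and so is the second. Hence $\dot V\leq\delta y^\top\delta\omega$.\hfill$\square$
\end{pf}

The passage from \eqref{eq:linear} to \eqref{eq:balance} holds for any matrix $F(t)$, so it can be applied to the error itself. Put
\[
W=\tfrac12\tilde q^\top\Pi\tilde q+\tfrac12\sigma^\top M^{-1}\sigma ,
\]
which is half the squared distance from $\tilde x$ to $0$ in the metric of \eqref{eq:V}. Define
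\[
\beta=\inf\min\big\{\beta_\ell,\ \beta_m,\ \lambda_{\min}(D+K_d)\,\lambda_{\min}(M^{-1})\big\},
\]
with the infimum over all arguments. This is the rate given in the original paper.

\begin{corollary}[Trajectory tracking]\label{cor:tracking}
Let Assumption~\ref{ass:metric} hold and let $\phi(0)=0$. Consider a solution of the FJR under the feedback $u(x,x,t)$ with $\omega=0$, starting at time $t_0$.
\begin{enumerate}
\item[(i)] On its interval of existence, $W(t)\leq e^{-2\beta(t-t_0)}W(t_0)$.
\item[(ii)] Suppose that $\beta>0$, $\Pi\geq cI$ and $cI\leq M\leq c^{-1}I$ for some $c>0$. Then the solution exists for all $t\geq t_0$, and $q-q_d$ and $p-M(q)\dot q_d$ are $O(e^{-\beta t})$.
\item[(iii)] Suppose in addition that $q_{\ell d}$, its first three derivatives, $\Pi_\ell$ and $\dot\Pi_\ell$ are bounded. Then $x-x_*=O(e^{-\beta t})$, where $x_*$ is the solution with $\tilde x\equiv0$, whose link position is $q_{\ell d}$.
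\end{enumerate}
\end{corollary}

The motor reference $q_{md}$ depends on the state, while $x_*$ does not. Parts (ii) and (iii) thus cover both meanings of the desired trajectory.

\begin{pf}
(i) Since $x_v=x$ solves the virtual closed loop, its error satisfies \eqref{eq:error}. Write
\[
\phi(\tilde q)=F\tilde q,\qquad F=\int_0^1\phi'(\theta\tilde q)\,d\theta .
\]
Then $\tilde x$ solves \eqref{eq:linear} with this $F$ and zero input. As $\Pi$ depends on $t$ only, averaging \eqref{eq:metric} over the points $\theta\tilde q$ gives $\dot\Pi-\Pi F-F^\top\Pi\leq-2\beta\Pi$. Also $D+K_d\geq\beta M$, by the definition of $\beta$. So \eqref{eq:balance} yields $\dot W\leq-2\beta W$.

(ii) By (i) and the bounds, $\tilde q$, $\sigma$ and $s$ are $O(e^{-\beta t})$. Inverting the triangular change of coordinates gives $x=\Psi(\tilde x,r(t))$, where $\Psi$ is smooth and
\[
r=\big(q_{\ell d},\dot q_{\ell d},\ddot q_{\ell d},q_{\ell d}^{(3)},\Pi_\ell,\dot\Pi_\ell,\Pi_m^{-1}\big).
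\]
Thus $x$ cannot escape in finite time. Since $\phi$ is locally Lipschitz and vanishes at $0$, \eqref{eq:kin} shows that $\dot{\tilde q}=O(e^{-\beta t})$. Finally, $p-M\dot q_d=M\dot{\tilde q}$.

(iii) By (i), the solution starting from $\tilde x=0$ is $x_*=\Psi(0,r(t))$. Now $r$ is bounded, and $\Psi$ is Lipschitz on bounded sets, so $x-x_*=O(|\tilde x|)$.\hfill$\square$
\end{pf}

\begin{remark}
If $\Pi\geq cI$, then (i) confines $\tilde q$ to the ball $|\tilde q|^2\leq2W(t_0)/c$, even when $\beta=0$. The same proof then applies with the infimum of $\beta_i$ taken over that ball. This covers saturated maps such as $\phi=\tanh$, with a rate that depends on the initial error.
\end{remark}

\section{Examples: the role of the hypotheses}

Nothing in this section is needed for the proof above. The original paper does not specify the flow along which $\dot\Pi_i$ is computed. One could try to admit more metrics by differentiating along $\dot{\tilde q}_i=-\phi_i(\tilde q_i)$, or with respect to $t$ only. For metrics that depend on time alone, these readings agree with Assumption~\ref{ass:metric}. For all other metrics the passivity conclusion is false.

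\begin{proposition}\label{prop:converse}
Let $\Pi_i(\tilde q_i,t)$ be any smooth metrics. If \eqref{eq:V} is a differential storage function for the closed loop \eqref{eq:virtual}, \eqref{eq:control}, from $\delta\omega$ to $\delta y$, then $\Pi_\ell$ and $\Pi_m$ depend on $t$ only.
\end{proposition}

\begin{pf}
Take $\delta\tilde q_i=a$, with all other variations zero at the given instant. Differential passivity requires
\[
\tfrac12a^\top\dot\Pi_i\,a+a^\top\Pi_i\,\delta\dot{\tilde q}_i\leq0 .
\]
By \eqref{eq:kin}, the second term does not depend on $s_i$, and the first is affine in $s_i$ with coefficients $\frac12a^\top(\partial\Pi_i/\partial\tilde q_{i,k})a$. As before, these must vanish.\hfill$\square$
\end{pf}

Tracking can also fail under the weaker readings. Take $n=2$, $M_i=K=B_m=I$, $D=0$, $P_\ell=0$, $q_{\ell d}=0$, $\phi_i(\xi)=\xi$, $\Pi_m(\xi)=\mathrm{diag}\{1,1+3\xi_2^2\}$ and
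\[
\Pi_\ell=K_{\ell d}=\frac14\begin{bmatrix}37&31\\31&26\end{bmatrix},\qquad
K_{md}=\begin{bmatrix}17&38\\38&85\end{bmatrix}.
\]
Both weaker readings of \eqref{eq:metric} hold with $\beta_i=1$. Place the robot at rest at $q_\ell=q_m=(-10,12)$. Then $\tilde q_\ell=s_\ell=(-10,12)$ and $\tau_\ell=-(1,1)$, so $\tilde q_m=(1,1)$. Next, $p_{mr}=-(1,1)-(-10,3)=(9,-4)$, and the motor integral in \eqref{eq:tau} equals $(1,2)$. Hence
\[
u=-(1,2)+K_{md}\,(9,-4)=0 ,
\]
and the robot remains at rest away from its reference.

Finally, the lower bound on $\Pi$ in Corollary~\ref{cor:tracking}(ii) cannot simply be dropped. Take $n=1$, $M=K_d=I$, $D=0$, $\phi=0$ and $\Pi=\frac14e^{-2t}I$. Assumption~\ref{ass:metric} holds with $\beta_i=1$, and $\beta=1$. Start at $t_0=0$ with $\tilde q_\ell=1$ and the other errors zero. Part (i) gives $|\dot{\tilde q}_\ell|=|s_\ell|\leq\frac12e^{-t}$, so $\tilde q_\ell\geq\frac12$ for all time.

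\section{Conclusion}

The metric inequality of \cite{rb2017}, taken along the motion, admits only metrics that depend on time alone, and no other metric makes \eqref{eq:V} a differential storage function. For these metrics the closed loop takes the form \eqref{eq:error}. The balance \eqref{eq:balance} gives differential passivity when $F$ is the Jacobian of $\phi$. When $F$ is the average of that Jacobian along a segment, it gives exponential tracking under the assumptions of Corollary~\ref{cor:tracking}. The controller is unchanged, and still requires the link acceleration and jerk, either measured or computed from the model.

\begin{thebibliography}{99}

\bibitem[Arimoto(1996)]{arimoto}
Arimoto, S. (1996). \emph{Control Theory of Non-linear Mechanical Systems}. Oxford University Press.

\bibitem[Brogliato et~al.(1995)]{brogliato}
Brogliato, B., Ortega, R., and Lozano, R. (1995). Global tracking controllers for flexible-joint manipulators: a comparative study. \emph{Automatica}, 31(7), 941--956.

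\bibitem[Duvall and Sontag(2023)]{duvall}
Duvall, A. and Sontag, E. (2023). Global exponential stability (and contraction of an unforced system) does not imply entrainment to periodic inputs. arXiv:2310.03241.

\bibitem[Forni and Sepulchre(2014)]{forni2014}
Forni, F. and Sepulchre, R. (2014). A differential Lyapunov framework for contraction analysis. \emph{IEEE Transactions on Automatic Control}, 59(3), 614--628.

\bibitem[Forni et~al.(2013)]{forni2013}
Forni, F., Sepulchre, R., and van der Schaft, A. (2013). On differential passivity of physical systems. arXiv:1309.2558.

\bibitem[Manchester and Slotine(2017)]{manchester}
Manchester, I.R. and Slotine, J.J.E. (2017). Control contraction metrics: convex and intrinsic criteria for nonlinear feedback design. \emph{IEEE Transactions on Automatic Control}, 62(6), 3046--3053.

\bibitem[Pavlov et~al.(2004)]{pavlov}
Pavlov, A., Pogromsky, A., van de Wouw, N., and Nijmeijer, H. (2004). Convergent dynamics, a tribute to Boris Pavlovich Demidovich. \emph{Systems \& Control Letters}, 52, 257--261.

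\bibitem[Reyes-B\'aez et~al.(2016)]{rb2016}
Reyes-B\'aez, R., van der Schaft, A., and Jayawardhana, B. (2016). Tracking control of fully-actuated mechanical port-Hamiltonian systems using sliding manifolds and contraction. arXiv:1611.07302.

\bibitem[Reyes-B\'aez et~al.(2017)]{rb2017}
Reyes-B\'aez, R., van der Schaft, A., and Jayawardhana, B. (2017). Virtual differential passivity based control for tracking of flexible-joints robots. arXiv:1710.11078.

\bibitem[Reyes-B\'aez et~al.(2020)]{rb2020}
Reyes-B\'aez, R., van der Schaft, A., Jayawardhana, B., and Pan, L. (2020). A family of virtual contraction based controllers for tracking of flexible-joints port-Hamiltonian robots: theory and experiments. arXiv:2002.01542.

\bibitem[Slotine and Li(1987)]{slotineli}
Slotine, J.J.E. and Li, W. (1987). On the adaptive control of robot manipulators. \emph{International Journal of Robotics Research}, 6(3), 49--59.

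\bibitem[Spong(1987)]{spong}
Spong, M.W. (1987). Modeling and control of elastic joint robots. \emph{Journal of Dynamic Systems, Measurement, and Control}, 109(4), 310--319.

\bibitem[van der Schaft(2013)]{schaft}
van der Schaft, A. (2013). On differential passivity. In \emph{9th IFAC Symposium on Nonlinear Control Systems}.

\bibitem[Wang and Slotine(2005)]{wang}
Wang, W. and Slotine, J.J.E. (2005). On partial contraction analysis for coupled nonlinear oscillators. \emph{Biological Cybernetics}, 92(1), 38--53.

\end{thebibliography}

\end{document}
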